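\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RCR}{\mathrm{RCR}}

\title{The Optimal Failure Rate--Cost Frontier of Voter-Based Rejection Methods for Language Model Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much it must cost to make a language model's outputs safe by voting on them and regenerating. Watts and Sokol showed that, with a fixed panel of stochastic checkers, the failure rate eventually falls exponentially in cost if there is a strictly most approved output and that output is safe. We remove this hypothesis and optimize over all adaptive voting procedures. For every generator, checker and price per vote, an explicit variational formula gives the Pareto frontier to within a factor $1+\eta$ in failure rate and a factor depending only on $\eta$ in cost. The result is non-asymptotic, loses no logarithmic factors, and is attained by a three-stage test. We also find the exact optimal exponent, a necessary and sufficient condition for it to be positive, and the order of the cost under power-law assumptions that make it zero.
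\end{abstract}

\section{Introduction}

Large language models (LLMs) sometimes produce unsafe outputs, and the LLMs used to detect those outputs also make mistakes. Repeated Checking with Regeneration (RCR) \cite{WS} addresses this by voting. A panel of $n$ checkers judges each generated output, and the first output with enough approvals is released. The main theorem of \cite{WS} says that, if the strictly most approved output is safe, the failure rate along a suitable sequence of panels is exponentially small in the expected cost. That theorem gives no lower bound on cost. It also does not apply when unsafe outputs come arbitrarily close to the highest approval rate.

Later work analyzes particular checking rules. Error and retry-cost formulas for a given rule appear in \cite{Aksu,Zhao}. Han \cite{Han} lets the acceptance rate vary between outputs and shows that unanimous cascades may then improve only polynomially. False approvals can also put a ceiling on resampling \cite{Stroebl}. These results do not identify the cost of the best rule.

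The underlying search problem has been studied in statistics. With only two approval rates it is the problem of finding a heavy coin, for which optimal policies and sample bounds are known \cite{Lai,Malloy,CK,JHR}. The closest work for a general prior is that of Schmit, Shah and Johari \cite{SSJ}. They call a candidate good when its mean exceeds a threshold, and compute the optimal policy by dynamic programming. Gong and Sellke \cite{GS} give worst-case guarantees over unknown priors. For finitely many bandit arms, Chen, Li and Qiao \cite{CLQ} relate the instance-wise cost to a \emph{gap entropy}; see also \cite{YZZ}. Their lower bounds concern algorithms that must be correct on every instance.

This paper characterizes the frontier for an arbitrary joint distribution of approval rate and safety. We assume no gap between rates, no monotone relation between approval and safety, and no distance from the rates $0$ and $1$. Our test borrows the entropic allocation of error probabilities from \cite{CLQ}. The main new step is the matching lower bound. It holds even for procedures that are tailored to the instance and control only their average failure rate.

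\section{Model}

Generated outputs are independent and identically distributed. Each is safe or unsafe and has an approval rate $p\in[0,1]$. Given the output, its votes are independent Bernoulli$(p)$ variables. Let $\mu$ be the law of $p$, let
\[\mu_b(B)=\Pr[p\in B\text{ and the output is unsafe}],\]
and let $b=\mu_b([0,1])>0$ be the failure rate without checking. A generation costs $1$ and a vote costs $c>0$.

At each step a \emph{procedure} may generate an output, request a vote on any output generated so far, or release one of them and stop. It may be randomized and may know $\mu$, $\mu_b$ and $c$, but it learns about individual outputs only through votes. Its failure rate is the probability that it releases an unsafe output. Let $C^*(\delta)$ be the infimum of the expected cost over procedures with failure rate at most $\delta$. Let $C_{\RCR}(\delta)$ be the same infimum over fixed panels, which take $n\ge1$ votes on each output and accept on at least $k$ approvals. An empty infimum is $\infty$.

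We give two estimators of the cost. Both use the Kullback--Leibler divergence $D(p\|q)$ between Bernoulli distributions.

\subsection{Estimator 1}

The first estimator gives only the limiting slope of cost against $\ln(1/\delta)$. Let $\Sigma$ and $\Sigma_b$ be the closed supports of $\mu$ and $\mu_b$, and let $q^*=\max\Sigma_b$. Define
\[D^*=\sup_{p\in\Sigma}\min_{q\in\Sigma_b}D(p\|q),\qquad
D_{\RCR}=\sup_{q^*<t\le1}\mu([t,1])\,D(t\|q^*),\]
where an empty supremum is $0$. The estimated slopes are $c/D^*$ and $c/D_{\RCR}$.

\subsection{Estimator 2}

The second estimator covers the whole frontier, so it must also count the votes spent on rejected outputs. We measure the distance between rates by
\[h(p,q)=|\theta(p)-\theta(q)|,\qquad \theta(p)=\tfrac2\pi\arcsin\sqrt p.\]
For $j\ge0$, partition $[0,1]$ into $2^j$ intervals of equal $h$-length, half-open on the right except for the last. These are the \emph{cells} of level $j$. For such a cell $I$, write $|I|=2^{-j}$ and $I^+=\{q:h(q,I)\le3|I|\}$. The cell is \emph{inner} if $h(I,\{0,1\})\ge4|I|$, and is an \emph{edge} cell otherwise.

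A \emph{design} consists of three choices:
\begin{itemize}
\item a panel size $n=4^J$, where $J\ge1$ is an integer;
\item a closed set $S\subseteq[0,1]$ of target rates, which must contain each of the intervals $[0,1/n]$ and $[1-1/n,1]$ that it meets;
\item run lengths $N_0,N_1\in\{2,\dots,n\}\cup\{\infty\}$.
\end{itemize}
An output will be discarded if its votes open with $N_0$ disapprovals or with $N_1$ approvals. It escapes this rule with probability
\[\rho(p)=1-(1-p)^{N_0}-p^{N_1},\]
where a term with an infinite exponent is omitted. Put $d\nu=\rho\,d\mu$. We require $\nu(S)>0$.

Let $\mathcal T$ be the set of inner cells of level at most $J$ that meet $S$. For $I\in\mathcal T$ define
\[w_I=\frac{\nu(I^+)}{|I|^2},\qquad s_I=\frac{\nu(S\cap I)}{\nu(S)},\qquad W=\sum_{I\in\mathcal T}w_I,\qquad
m_I=\frac1{|I|^2}\ln\Big(e+\frac{Ws_I}{w_I}\Big),\]
with $0/0=0$. Up to a constant, the \emph{deadline} $m_I$ is the number of votes we take before ruling out that a rate lies in $I$. The votes per generated output are measured by
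\begin{align*}
H&=\int\max\{m_I:I\in\mathcal T,\ q\in I^+\}\,d\nu(q),\\
R&=\int\Big(\min\Big\{N_0,n,\frac1q\Big\}+\min\Big\{N_1,n,\frac1{1-q}\Big\}\Big)\,d\mu(q),
\end{align*}
where an empty maximum is $0$. Finally, with $D(S\|q)=\inf_{p\in S}D(p\|q)$, let
\[\text{price}=\frac{1+c(R+H)}{\nu(S)},\qquad
\text{risk}=\frac1{\nu(S)}\int e^{-nD(S\|q)}\rho(q)\,d\mu_b(q).\]
The estimator $\Phi(\delta)$ is the infimum of the price over designs with risk at most $\delta$.

\section{Results}

Our main result, Theorem~\ref{thm:main}, is that the second estimator is accurate on every instance. For each $\eta\in(0,1]$ there is a constant $K$, depending only on $\eta$, such that
\[C^*\big((1+\eta)\delta\big)\le K\,\Phi(\delta)\qquad\text{and}\qquad
\Phi\big((1+\eta)\delta\big)\le K\,C^*(\delta)\]
whenever $0<\delta<b/(1+\eta)$.

Theorem~\ref{thm:slope} shows that the slopes given by the first estimator are exact. The failure rate can therefore fall at least exponentially in cost if and only if $\Sigma\ne\Sigma_b$. Fixed panels achieve this if and only if $\max\Sigma>\max\Sigma_b$. As an illustration, take the two-rate model fitted in \cite{WS}, with $b=0.22$, approval rates $0.9528$ and $0.184$, and $c=1.41$. In the limit, each tenfold reduction in failure rate costs about $2.91$ generations with the best fixed panels and $2.27$ with the best procedure. When there is one safe rate above one unsafe rate, the ratio of the slopes is $1/(1-b)$, which can be arbitrarily large.

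Corollary~\ref{cor:power} treats instances in which exponential decay is impossible. Let $p^*=\max\Sigma$. Suppose that the mass within $h$-distance $x$ of $p^*$ is of order $x^\alpha$, and that an output at distance $x$ is unsafe with probability of order $x^\beta$. With $z=\delta^{-1/\beta}$, the costs have the following orders as $\delta\to0$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\alpha<2$ & $\alpha=2$ & $\alpha>2$\\
\midrule
$C^*(\delta)$ when $p^*<1$ & $z^2$ & $z^2\ln z\,\ln\ln z$ & $z^\alpha$\\
$C^*(\delta)$ when $p^*=1$ & $z^2$ & $z^2\ln z$ & $z^\alpha$\\
$C_{\RCR}(\delta)$ & $z^{\alpha+2}$ & $z^4$ & $z^{\alpha+2}$\\
\bottomrule
\end{tabular}
\end{center}
A transition at tail exponent $2$ is also known for simple regret in infinite-armed bandits \cite{CV}.

\section{Discussion}

A fixed panel spends as many votes on a plainly bad output as on the one it releases. The cost of finding a good output and the cost of confirming it are then multiplied together. Early rejection avoids this, and at $\alpha=2$ it reduces the cost to roughly its square root. Theorem~\ref{thm:main} shows that an opening-run rule, a table of deadlines and one final panel capture all of the available saving up to a constant. In particular, there is no need to store or revisit rejected outputs.

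The formula also shows how early to reject. Each scale at which outputs are screened carries some risk of discarding a target. The deadlines $m_I$ divide that risk among cells in proportion to the work $w_I$ done there. When many scales are equally expensive, each must be screened more cautiously, which produces the factor $\ln\ln z$ above. Edge cells need no such caution, so the factor disappears when $p^*=1$.

The results have some limits. The constant $K$ is not optimized, and we report no new experiments. Choosing a design requires knowledge of $\mu$ and $\mu_b$, as does choosing a Pareto-optimal panel in \cite{WS}. We also retain that paper's identical checkers and its use of expected cost.

\section*{Impact Statement}

This work concerns the cost of preventing unsafe LLM outputs. Its guarantees apply to the assumed distribution of outputs. Rare unsafe outputs that checkers usually approve can determine the frontier while being absent from a small sample, so very low failure rates should not be extrapolated from limited data.

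\appendix
\section{Appendix: Proof}

We first turn a design into a procedure. For the converse, we reduce any procedure to a test of one output and take $S$ to be a level set of its normalized acceptance probability. The main difficulty is to show that the test already pays for the deadlines $m_I$. We do this by proving that it can reject quickly at only a limited number of scales. The slopes and power laws are derived last.

A \emph{test} is a nonrandomized stopping time $\tau$ for the votes on one output, together with an acceptance event $A\subseteq\{\tau<\infty\}$ determined by the first $\tau$ votes. Write
\[f(p)=\Pr\nolimits_p[A],\qquad T(p)=\E_p\tau,\qquad a=\int f\,d\mu,\qquad \bar T=\int T\,d\mu.\]
Repeating the test on new outputs until it accepts has cost $(1+c\bar T)/a$ and failure rate $a^{-1}\int f\,d\mu_b$. We call these the cost and failure rate of the test.

We use four standard facts. Let $\hat p_t$ be the fraction of approvals among $t$ votes. This is a reverse martingale, so Doob's inequality gives the maximal forms of the Chernoff and Markov bounds,
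\begin{equation}\label{eq:chernoff}
\Pr\nolimits_p[\exists t\ge m:D(\hat p_t\|p)\ge y]\le2e^{-my},\qquad
\Pr\nolimits_p[\exists t\ge1:\hat p_t\ge y]\le p/y.
\end{equation}
Concavity of the sine and Jensen's inequality give
\begin{equation}\label{eq:angle}
\theta(p)\le\sqrt p\le\tfrac\pi2\theta(p),\qquad
D(p\|q)\ge-2\ln\cos\big(\tfrac\pi2h(p,q)\big)\ge2h(p,q)^2.
\end{equation}
Let $\varphi(x,x')=x\ln(x/x')-x+x'\ge0$, so that $D(p\|q)=\varphi(p,q)+\varphi(1-p,1-q)$. With $y=\ln(x/x')$,
\begin{equation}\label{eq:phi}
\varphi(x,x')=x(y-1+e^{-y})\ge\frac xe\min\{y^2,|y|\}.
\end{equation}
Finally, suppose $0<T(p)<\infty$ and the event $E$ is determined by the first $\tau$ votes. Wald's identity and data processing (see \cite[Lemma 1]{KCG}) give
\begin{equation}\label{eq:kl}
\varphi\big(\Pr\nolimits_p[E],\Pr\nolimits_q[E]\big)\le D\big(\Pr\nolimits_p[E]\,\big\|\,\Pr\nolimits_q[E]\big)\le T(p)D(p\|q).
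\end{equation}

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1]$ there is $K<\infty$ such that, for all $\mu$, $\mu_b$ and $c$ and all $0<\delta<b/(1+\eta)$,
\[C^*\big((1+\eta)\delta\big)\le K\,\Phi(\delta)\qquad\text{and}\qquad
\Phi\big((1+\eta)\delta\big)\le K\,C^*(\delta).\]
\end{theorem}

Fix $\xi\in(0,1/10]$ so small that
\begin{equation}\label{eq:xi}
\frac{e^{2\xi}(1+\xi)^2}{(1-\xi)^2(1-3\xi)}\le1+\eta,
\end{equation}
and let $L$ be an integer that is sufficiently large in terms of $\xi$. In the proof of this theorem, $\lesssim$ hides constants depending only on $\eta$.

\subsection{From a design to a procedure}

The first inequality follows from \eqref{eq:xi} and the next lemma.

\begin{lemma}
For every design there is a test whose cost is $\lesssim$ the price and whose failure rate is at most $e^\xi/(1-\xi)$ times the risk.
\end{lemma}

\begin{proof}
In this proof, all cells have level at most $J$ and meet $S$. Give each edge cell the deadline $m_I=|I|^{-2}$. The test has three stages, each using fresh votes.
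\begin{enumerate}
\item Reject if the votes open with $N_0$ disapprovals or $N_1$ approvals. Move on as soon as neither is possible. An infinite run length causes no rejection.
\item Take up to $n$ votes. \emph{Strike} the cell $I$ at the first time $t\ge Lm_I$ with $h(\hat p_t,I)\ge|I|/2$. Reject as soon as the struck cells cover $S$.
\item Take $Ln$ votes, with approval fraction $x$. Accept if $x\in S$, or if $|x-p|\le\frac\xi2\sqrt{p(1-p)/n}$ for some $p\in S\cap[1/n,1-1/n]$. Otherwise reject.
\end{enumerate}
Stage 1 is passed with probability $\rho(p)$ and takes at most $R$ votes on average.

\emph{Targets are accepted.} A rate $p\in S$ is rejected in Stage 2 only if a cell containing $p$ is struck. By \eqref{eq:chernoff} and \eqref{eq:angle}, a cell $I\ni p$ is struck with probability at most $2\exp(-Lm_I|I|^2/2)$. Since $m_I|I|^2\ge1$, the loss due to inner cells, averaged over $\nu$ conditioned on $S$, is at most
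\[2e^{1-L/2}\sum_{I\in\mathcal T}\frac{s_I}{e+Ws_I/w_I}\le2e^{1-L/2}.\]

Now let $I\ni p$ be an edge cell, and assume by symmetry that $p\le1/2$. Then $\theta(p)<5|I|$. If $\theta(p)<|I|$, then $0\in I$, and striking $I$ requires $\hat p_t\ge|I|^2$. By \eqref{eq:chernoff} and \eqref{eq:angle} this has probability at most $3\theta(p)^2/|I|^2$. The same bound is trivial if $\theta(p)\ge|I|$. Taking its geometric mean with $2e^{-L/2}$ bounds the strike probability by $\sqrt6\,e^{-L/4}\theta(p)/|I|$. The sum over edge cells containing $p$ is geometric and is at most $10\sqrt6\,e^{-L/4}$.

By Chebyshev's inequality, Stage 3 rejects a rate in $S\cap[1/n,1-1/n]$ with probability at most $4/(L\xi^2)$. If $p\in S$ and $p<1/n$, then $[0,1/n]\subseteq S$, and the same bound follows by stochastic comparison with the rate $1/n$. The other end is symmetric. For large $L$ we conclude that $a\ge(1-\xi)\nu(S)$.

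\emph{Unsafe outputs are rarely accepted.} We have the identity
\[\varphi(p,q)=\varphi(p,x)+\varphi(x,q)+(p-x)\ln(x/q).\]
Suppose $p=x(1+s)$ with $|s|\le1$, and let $y=\ln(x/q)$. Then $\varphi(p,x)\le xs^2$ and $|sy|\le s^2+\min\{y^2,|y|\}$. So \eqref{eq:phi} gives $\varphi(p,q)\le2(p-x)^2/x+4\varphi(x,q)$.

If $x$ is accepted because it is close to $p\in S\cap[1/n,1-1/n]$, then $|x-p|\le\frac12\min\{p,1-p\}$. The last inequality therefore applies to both $(p,x,q)$ and $(1-p,1-x,1-q)$, and yields
\[D(p\|q)\le\frac{2(p-x)^2}{x(1-x)}+4D(x\|q)\le\frac{2\xi^2}n+4D(x\|q).\]
Hence, if $nD(S\|q)\ge\xi$, every accepted $x$ satisfies $D(x\|q)\ge D(S\|q)/8$. Stage 3 then accepts the rate $q$ with probability at most $2e^{-LnD(S\|q)/8}\le e^{-nD(S\|q)}$. For every $q$ it follows that
\[f(q)\le e^{\xi-nD(S\|q)}\rho(q).\]
Together with the bound on $a$, this gives the stated failure rate.

\emph{Cost.} Let $m(q)$ be the largest deadline among inner and edge cells with $q\in I^+$. We claim that Stage 2 takes $\lesssim m(q)$ votes on average at rate $q$. If $h(q,S)\le3\cdot2^{-J}$, this holds because $m(q)\ge n$.

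Otherwise, for each $p\in S$ take the largest cell $I\ni p$ with $h(q,I)>|I|$. One exists because the level-$J$ cell qualifies, and it is not the level-$0$ cell. Its parent is within $2|I|$ of $q$, so $q\in I^+$. These cells cover $S$ and satisfy $|I|^{-2}\le m_I\le m(q)$. All of them have been struck by time $t\ge Lm(q)$ if $h(\hat p_t,q)\le\frac12m(q)^{-1/2}$. That condition fails with probability at most $2e^{-t/(2m(q))}$, and summing over $t$ proves the claim.

Stage 3 takes at most $L$ times as many votes as Stage 2, so $\bar T\lesssim R+\int m(q)\,d\nu(q)$. Inner cells contribute at most $H$ to this integral. If $q\in I^+$ for an edge cell, then $h(q,\{0,1\})<8|I|$, so
\[|I|^{-2}\lesssim\min\{n,1/q\}+\min\{n,1/(1-q)\}.\]
We have $\rho\le1$, and also $\rho(q)\le N_0q$ and $\rho(q)\le N_1(1-q)$ for finite run lengths. Edge cells therefore contribute $\lesssim R$. Thus $\bar T\lesssim R+H$.
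\end{proof}

\subsection{From a procedure to a design}

We begin by reducing to one output. Reductions of this kind appear in \cite{SSJ,LV}.

\begin{lemma}\label{lem:single}
Suppose a procedure has cost $C<\infty$ and failure rate at most $\delta>0$. For every $s>0$ there is a test with cost at most $(1+1/s)C$ and failure rate at most $(1+s)\delta$.
\end{lemma}

\begin{proof}
Sample all outputs and their vote sequences in advance. Let $\omega_i$ consist of the procedure's randomness and the vote sequences of all outputs other than the $i$th. It is independent of output $i$ and its votes, and it determines whether that output is generated. When it is, the procedure's treatment of output $i$ given $\omega_i$ is a test, with release as acceptance. Integrating over these $\omega_i$ and summing over $i$ gives a finite measure $\Pi$ on tests with
\[\int a\,d\Pi=1,\qquad\int(1+c\bar T)\,d\Pi=C,\qquad\iint f\,d\mu_b\,d\Pi\le\delta.\]
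Some test therefore satisfies $s(1+c\bar T)/C+\delta^{-1}\int f\,d\mu_b\le(1+s)a$, which implies both claims.
\end{proof}

Take a procedure with cost $C<\infty$ and failure rate at most $\delta$, and apply the lemma with $s=\xi$. The resulting test has failure rate below $b$, so it takes at least one vote. Let $n_0=\lceil\bar T/(\xi a)\rceil$. Modify the test to reject if it has not stopped after $n_0$ votes, and to take at least two votes. By Markov's inequality this loses at most a fraction $\xi$ of $a$, and it at most doubles $\bar T$. From now on our notation refers to the modified test, which satisfies
\begin{equation}\label{eq:trunc}
2\le\tau\le n_0,\qquad\bar T\le3\xi n_0a,\qquad\frac1a+cn_0\lesssim C,\qquad\int f\,d\mu_b\le\frac{1+\xi}{1-\xi}\,\delta a.
\end{equation}

Let $n=4^J$ be the least power of $4$ that is at least $Ln_0$. Let $N_0$ be the time at which the test rejects the all-disapproval sequence, or $\infty$ if it accepts that sequence. Define $N_1$ in the same way for approvals. Then $\rho(p)$ is the probability that the test does not end by rejecting on unanimous votes, so $f\le\rho$. Call $p$ \emph{efficient} if $T(p)\le2n_0f(p)$, which implies $f(p)>0$. For $0<u\le1-\xi$, put
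\[S_u=\{p\text{ efficient}:f(p)\ge u\rho(p)\},\qquad
U_u=\int e^{-nD(S_u\|q)}\rho(q)\,d\mu_b(q).\]

\begin{lemma}\label{lem:level}
Whenever $\nu(S_u)>0$, the choices $n,S_u,N_0,N_1$ form a design. Moreover, with $\delta'=e^{2\xi}(1+\xi)(1-\xi)^{-2}\delta$,
\[\int_0^{1-\xi}\nu(S_u)\,du\ge(1-3\xi)a,\qquad\int_0^{1-\xi}U_u\,du\le\delta'a.\]
\end{lemma}

\begin{proof}
The functions $f$, $T$ and $\rho$ are polynomials, so $S_u$ is closed. Suppose $p\in S_u\cap[0,1/n]$. At rate $p$ the test sees an approval with probability at most $pT(p)\le2f(p)/L<f(p)$. It must therefore accept the all-disapproval sequence. Every $p'\le1/n$ then has $f(p')\ge1-n_0/n\ge1-\xi$ and $T(p')\le n_0$, so $p'\in S_u$. The other end is symmetric.

Inefficient rates contribute at most $\bar T/(2n_0)\le2\xi a$ to $a$. Hence
\[\int_0^{1-\xi}\nu(S_u)\,du=\int_{\text{efficient}}\min\{f,(1-\xi)\rho\}\,d\mu\ge(1-\xi)(1-2\xi)a.\]

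Next let $p$ be efficient and $D(p\|q)<\infty$. Let $y$ be either $\ln(f(p)/f(q))$ or $\ln(\rho(p)/\rho(q))$. Both $f(p)$ and $\rho(p)$ are at least $T(p)/(2n_0)$, so \eqref{eq:phi} and \eqref{eq:kl} give $\min\{y^2,|y|\}\le2en_0D(p\|q)$. For $L\ge4e/\xi^2$ this implies
\[|y|\le\xi+\xi^{-1}\min\{y^2,|y|\}\le\xi+\tfrac\xi2\,nD(p\|q).\]
Thus $g=f/\rho$ satisfies $g(q)\ge g(p)e^{-2\xi-\xi nD(p\|q)}$. Whenever $\rho(q)>0$, it follows that
\[e^{-nD(S_u\|q)}\le\min\big\{1,(e^{2\xi}g(q)/u)^{1/\xi}\big\}.\]
The integral of the right side over $u>0$ is $e^{2\xi}g(q)/(1-\xi)$. Multiply by $\rho(q)$, integrate against $\mu_b$, and use \eqref{eq:trunc}.
\end{proof}

It remains to bound $R$ and $H$. For this purpose we lengthen the test twice. First let $\tau_1=n$ on $A$ and $\tau_1=\tau$ otherwise, so that $\int\E_p\tau_1\,d\mu\le2na$. On the all-disapproval sequence $\tau_1=\min\{N_0,n\}$. Therefore
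\[\E_p\tau_1\ge\sum_{0\le t<\min\{N_0,n\}}(1-p)^t\ge\tfrac12\min\{N_0,n,1/p\}.\]
With the symmetric bound, this gives
\begin{equation}\label{eq:R}R\le8na.\end{equation}

Second, if the first $\tau_1$ votes are not unanimous, continue until both an approval and a disapproval have appeared again. Call the resulting stopping time $\tau_2$. For $p\in(0,1)$, let $v=1/\min\{p,1-p\}$ and let $\psi$ be the probability of this extension. Its mean length is at most $2v$. Counting the expected number of rarer votes gives $\psi\le\E_p\tau_1/v$. Hence $\E_p\tau_2\le3\E_p\tau_1$, which also holds for $p\in\{0,1\}$.

For integers $m\ge1$, define the smoothed survival function
\[G_p(m)=\E_p\min\{1,\tau_2^2/m^2\}.\]
It is nonincreasing in $m$, and
\begin{equation}\label{eq:G}
G_p(m)\ge f(p)\ \text{ for }m\le n,\qquad
\int\sum_{m\ge1}G_p(m)\,d\mu\le2\int\E_p\tau_2\,d\mu\le12na.
\end{equation}
The smoothing lets us compare nearby rates multiplicatively, even when survival is very unlikely.

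\begin{lemma}\label{lem:change}
There is an absolute constant $\kappa\ge1$ with the following property. Let $I$ be an inner cell of level $j$, let $p,q\in I^+$, and let $m=\ell4^j$ for an integer $\ell\ge1$. If $Y\in[0,1]$ is a function of $\sigma=\min\{\tau_2,m\}$ and $\E_pY\ge G_p(m)$, then
\[\E_qY\ge e^{-\kappa\ell}\,\E_pY.\]
\end{lemma}

\begin{proof}
All constants in this proof are absolute. On $I^+$, both $\theta$ and $1-\theta$ are at least $2^{-j}$ and vary by a factor of at most $8$. So $v\le4^j\le m$, and
\begin{equation}\label{eq:ratio}
\text{each of $x$ and $1-x$ varies by a factor of at most $64$ over $x\in I^+$.}
\end{equation}
Since $dx/d\theta=\pi\sqrt{x(1-x)}$, we obtain $|p-q|\lesssim2^{-j}/\sqrt v$. With $\lambda=\ln\frac{p(1-q)}{q(1-p)}$, this gives
\[|\lambda|\lesssim2^{-j}\sqrt v,\qquad D(p\|q)\le\frac{(p-q)^2}{q(1-q)}\lesssim4^{-j}.\]

We first show that $v\,\E_p\sigma\le25\,\E_p\sigma^2$. Let $\tau_0$ be the smaller of $\tau_1$ and the first time that both kinds of vote have appeared. Each vote after the first breaks unanimity with probability at least $1/v$, so $\E_p\tau_0\le1+v\psi$. Also $\psi\ge2p(1-p)\ge1/v$, because $\tau_1\ge2$. When there is no extension, $\sigma\le\tau_0$. Hence
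\[\E_p\min\{\sigma,v\}\le v\psi+\E_p\tau_0\le3v\psi.\]
An extension lasts at least $v/2$ votes with probability at least $1/2$, so $\E_p\sigma^2\ge v^2\psi/8$. Splitting according to whether $\sigma>v$ gives $v\,\E_p\sigma\le\E_p\sigma^2+3v^2\psi\le25\,\E_p\sigma^2$.

Let $Z$ be the number of approvals among the first $\sigma$ votes, minus $p\sigma$. Rosenthal's inequality \cite[Theorem 2.12]{HH} states that a finite sequence of martingale differences $X_t$ satisfies
\[\E\Big(\sum_tX_t\Big)^4\lesssim\E\Big(\sum_t\E[X_t^2\mid\mathcal F_{t-1}]\Big)^2+\sum_t\E X_t^4.\]
A centered vote has second and fourth moments at most $1/v$. Therefore
\[\E_pZ^4\lesssim\frac{\E_p\sigma^2}{v^2}+\frac{\E_p\sigma}v\lesssim\frac{m^2G_p(m)}{v^2}\le\frac{m^2}{v^2}\,\E_pY.\]
H\"older's inequality and $Y\le1$ now give $\E_p[Y|Z|]\lesssim\sqrt{m/v}\;\E_pY$.

The log-likelihood ratio of $p$ to $q$ on the first $\sigma$ votes is $\Lambda=\lambda Z+\sigma D(p\|q)$. Thus $\E_p[Y\Lambda]\lesssim(\sqrt\ell+\ell)\,\E_pY$. By Jensen's inequality,
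\[\E_qY=\E_p[Ye^{-\Lambda}]\ge\E_pY\cdot\exp\big(-\E_p[Y\Lambda]/\E_pY\big),\]
which proves the lemma.
\end{proof}

Fix $p$ with $f(p)>0$ and an integer $\ell\ge1$. Call a level $j\le J$ \emph{$\ell$-fast for $p$} if the level-$j$ cell $I$ containing $p$ is inner and some $q\in I^+$ has
\[G_q(\ell4^j)\le\tfrac12e^{-\kappa}f(p).\]

\begin{lemma}\label{lem:count}
No level is $1$-fast for $p$, and at most $4e^{3\kappa\ell}$ levels are $\ell$-fast for $p$.
\end{lemma}

\begin{proof}
Let $j$ be $\ell$-fast with witness $q$, and let $m=\ell4^j$. Write $Y_t=\min\{1,\tau_2^2/t^2\}$. Lemma~\ref{lem:change}, applied to $Y_{4^j}$ with horizon $4^j$, and \eqref{eq:G} give
\[G_q(4^j)\ge e^{-\kappa}G_p(4^j)\ge e^{-\kappa}f(p)\ge2G_q(m).\]
This excludes $\ell=1$. It also shows that $Y=Y_{4^j}-Y_m\in[0,1]$ has $\E_qY\ge\frac12G_q(4^j)\ge G_q(m)$. We may therefore apply Lemma~\ref{lem:change} to $Y$ with $p$ and $q$ exchanged, obtaining
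\begin{equation}\label{eq:drop}
G_p(4^j)-G_p(m)\ge\tfrac12e^{-\kappa\ell}G_q(4^j)\ge\tfrac12e^{-2\kappa\ell}G_p(4^j).
\end{equation}
A third application, to $Y_m$, gives
\begin{equation}\label{eq:room}
G_p(m)\le e^{\kappa\ell}G_q(m)\le e^{\kappa\ell}f(p).
\end{equation}

Let $j_1<\dots<j_k$ be the $\ell$-fast levels in one residue class modulo $\ell$, and suppose $k\ge2$. Then $\ell4^{j_i}\le4^{j_{i+1}}$. Use \eqref{eq:room} at $j_1$, \eqref{eq:drop} at $j_2,\dots,j_{k-1}$, and \eqref{eq:G} at $j_k$. By monotonicity of $G_p$,
\[f(p)\le G_p(4^{j_k})\le\big(1-\tfrac12e^{-2\kappa\ell}\big)^{k-2}e^{\kappa\ell}f(p).\]
Hence $k\le2+2\kappa\ell e^{2\kappa\ell}$. The $\ell$ residue classes together contain at most $4\kappa\ell^2e^{2\kappa\ell}\le4e^{3\kappa\ell}$ fast levels.
\end{proof}

We can now bound $H$. Put $\kappa_0=e^{-\kappa}/128$ and
\[M_u(q)=\#\{m\ge1:G_q(m)>\kappa_0u\rho(q)\},\qquad V_u=\int M_u\,d\nu.\]
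Integrating first over $u$ and using \eqref{eq:G} gives
\begin{equation}\label{eq:V}
\int_0^\infty V_u\,du\le12na/\kappa_0.
\end{equation}

\begin{lemma}\label{lem:H}
If $\nu(S_u)>0$, the design with target set $S_u$ has $H\lesssim V_u$.
\end{lemma}

\begin{proof}
For $I\in\mathcal T$, let $\ell_I$ be the least positive integer such that $G_q(\ell_I|I|^{-2})\le\kappa_0u\rho(q)$ for some $q\in I^+$. It exists because $\rho>0$ on $(0,1)$ and $G_q(m)\to0$. The function $\rho$ is concave and nonnegative, so by \eqref{eq:ratio}
\[\frac{\rho(q)}{\rho(p)}\le\max\Big\{\frac qp,\frac{1-q}{1-p}\Big\}\le64\qquad(p,q\in I^+).\]
The level of $I$ is therefore $\ell_I$-fast for every $p\in S_u\cap I$. By Lemma~\ref{lem:count}, $\ell_I\ge2$, and every $p\in S_u$ satisfies
\[\sum_{I\in\mathcal T,\,I\ni p}e^{-4\kappa\ell_I}\le\sum_{\ell\ge2}4e^{-\kappa\ell}\le1.\]
Averaging over $p$ gives $\sum_{I\in\mathcal T}s_Ie^{-4\kappa\ell_I}\le1$.

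By minimality of $\ell_I$, every $q\in I^+$ has
\[M_u(q)\ge(\ell_I-1)|I|^{-2}\ge\tfrac12\ell_I|I|^{-2}\ge|I|^{-2}.\]
At most eight cells of each level have $q\in I^+$. Summing a geometric series gives $\sum_{I\in\mathcal T:\,q\in I^+}|I|^{-2}\le11M_u(q)$, and so $W\le11V_u$.

Finally, $\ln(e+x)\le y+xe^{-y}$ for $x\ge0$ and $y\ge1$. Taking $y=4\kappa\ell_I$, we find for $q\in I^+$ that
\[m_I\le8\kappa M_u(q)+\frac{Ws_Ie^{-4\kappa\ell_I}}{|I|^2w_I}.\]
Bound the maximum over $I$ of the last term by the sum, and integrate against $\nu$. This gives
\[H\le8\kappa V_u+W\sum_{I\in\mathcal T}s_Ie^{-4\kappa\ell_I}\le(8\kappa+11)V_u.\qedhere\]
\end{proof}

We finish by choosing $u$. By \eqref{eq:trunc}, \eqref{eq:R} and \eqref{eq:V}, there is $K_1$ depending only on $\eta$ with $\int_0^{1-\xi}(1+cR+cV_u)\,du\le K_1Ca$. Lemma~\ref{lem:level} then gives
\[\int_0^{1-\xi}\Big(\xi\,\frac{1+cR+cV_u}{K_1C}+\frac{U_u}{\delta'}\Big)du\le(1+\xi)a\le\int_0^{1-\xi}\frac{1+\xi}{1-3\xi}\,\nu(S_u)\,du.\]
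For some $u$ the left integrand is at most the right one. In particular $\nu(S_u)>0$. The corresponding design has risk at most $(1+\eta)\delta$ by \eqref{eq:xi}, and price $\lesssim C$ by Lemma~\ref{lem:H}. This proves Theorem~\ref{thm:main}.\qed

\subsection{The exact slopes}

The next theorem uses standard large-deviation and change-of-measure arguments. For two rates, its first limit is the classical slope of Wald's sequential test.

\begin{theorem}\label{thm:slope}
With the conventions $c/0=\infty$ and $c/\infty=0$,
\[\lim_{\delta\to0}\frac{C^*(\delta)}{\ln(1/\delta)}=\frac c{D^*},\qquad\text{and, if }q^*>0,\qquad
\lim_{\delta\to0}\frac{C_{\RCR}(\delta)}{\ln(1/\delta)}=\frac c{D_{\RCR}}.\]
\end{theorem}

In the remaining case $q^*=0$, a single approval certifies safety.

\begin{proof}
\emph{Upper bound for $C^*$.} Let $0<\Delta<D^*$. By lower semicontinuity of $D$ and compactness of $\Sigma_b$, there are $p\in\Sigma$ and $r>0$ such that $D(x\|q)\ge\Delta$ whenever $|x-p|\le2r$ and $q\in\Sigma_b$. Take $\lceil\sqrt n\rceil$ votes, and reject unless their mean is within $r$ of $p$. Then take $n$ fresh votes, and accept if their mean is within $2r$ of $p$.

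The probability $a_n$ of reaching the second panel is bounded away from zero for large $n$, because $p\in\Sigma$. Rejection there requires the two means to differ by more than $r$, so $a=a_n-o(1)$. The cost is therefore $(c+o(1))n$, and the failure rate is $O(e^{-n\Delta})$ by \eqref{eq:chernoff}. Let $\Delta\uparrow D^*$.

\emph{Lower bound for $C^*$.} Let $D^*<\Delta<\infty$. We claim that
\[\zeta=\inf_{p\in\Sigma}\mu_b\{q:D(p\|q)<\Delta\}>0.\]
Each of these sets is relatively open and meets $\Sigma_b$, so it has positive measure. If $\zeta=0$, the measures must then tend to zero along some $p_i\in\Sigma\cap(0,1)$. Choose $q_i\in\Sigma_b$ with $D(p_i\|q_i)\le D^*$, which forces $q_i\in(0,1)$. Pass to a subsequence with $(p_i,q_i)\to(p,q)$. Then $D(p\|q)\le D^*$. Since $D(p\|\cdot)$ is continuous as a map into $[0,\infty]$, some $q'=q_i$ has $D(p\|q')<\Delta$. Now $D$ is jointly continuous at $(p,q')$, so the sets for all large $i$ contain one fixed neighborhood of $q'\in\Sigma_b$. This is a contradiction.

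Take any test with finite cost and failure rate at most $\varepsilon\in(0,b)$. For each $p\in\Sigma$, some $q$ has $D(p\|q)<\Delta$ and $f(q)\le\varepsilon a/\zeta$. By \eqref{eq:kl},
\[\Delta\,T(p)\ge f(p)\ln\frac{\zeta f(p)}{\varepsilon a}-f(p).\]
Integrate and use $\int f\ln f\,d\mu\ge a\ln a$ to get $\Delta\bar T/a\ge\ln(\zeta/\varepsilon)-1$. For each $s>0$ and small $\delta$, Lemma~\ref{lem:single} gives
\[(1+1/s)\,C^*(\delta)\ge\frac c\Delta\Big(\ln\frac\zeta{(1+s)\delta}-1\Big).\]
Divide by $\ln(1/\delta)$ and let $\delta\to0$, then $s\to\infty$ and $\Delta\downarrow D^*$.

\emph{Fixed panels.} Let $q^*<t'<t$ with $\mu([t,1])>0$, and take $k=\lceil t'n\rceil$. Then $a\ge\mu([t,1])-o(1)$ and $\int f\,d\mu_b\le e^{-nD(t'\|q^*)}$. Letting $t'\uparrow t$ and optimizing over $t$ proves the upper bound.

Conversely, consider panels whose failure rates tend to zero. Since $q^*>0$, each panel has positive failure rate, so $n\to\infty$. Along any subsequence with $k/n\to t$ we have $a\le\mu([t,1])+o(1)$, and the cost is at least $cn/a$. For $0<q<q^*$ and $k'=\max\{k,\lceil qn\rceil\}$, the failure rate is at least
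\[\mu_b([q,1])\,\Pr[\mathrm{Binom}(n,q)\ge k]\ge\frac{\mu_b([q,1])}{n+1}\,e^{-nD(k'/n\|q)}.\]
Let $n\to\infty$ and then $q\uparrow q^*$. The ratio of negative log failure rate to cost has upper limit $0$ if $t\le q^*$, and at most $\mu([t,1])D(t\|q^*)/c$ otherwise.
\end{proof}

\subsection{Power laws}

Let $p^*=\max\Sigma$ and $B(x)=\{p:h(p,p^*)\le x\}$. Implied constants may now depend on the instance, including $c$, but not on $\delta$ or on the design.

\begin{corollary}\label{cor:power}
Let $\alpha,\beta>0$. Suppose that $\mu(B(x))\asymp x^\alpha$ for $0<x\le1$, and that $\frac{d\mu_b}{d\mu}(p)\asymp h(p,p^*)^\beta$. Put $z=\delta^{-1/\beta}$. As $\delta\to0$, we have $C_{\RCR}(\delta)\asymp z^{\alpha+2}$ and
\[C^*(\delta)\asymp\begin{cases}z^{\max\{\alpha,2\}}&\text{if }\alpha\ne2,\\ z^2\ln z\,\ln\ln z&\text{if }\alpha=2\text{ and }p^*<1,\\ z^2\ln z&\text{if }\alpha=2\text{ and }p^*=1.\end{cases}\]
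\end{corollary}

\begin{proof}
The hypotheses give $p^*>0$ and $\mu_b(B(x))\asymp x^{\alpha+\beta}$. Summing over shells of width $n^{-1/2}$ gives
\begin{equation}\label{eq:shell}
\int\exp\Big(-2n\big(h(q,p^*)-2n^{-1/2}\big)_+^2\Big)\,d\mu_b(q)\lesssim n^{-(\alpha+\beta)/2}.
\end{equation}
By Theorem~\ref{thm:main} with $\eta=1$, the claims for $C^*$ follow from the same claims for $\Phi$. A design with risk at most $\delta$ has $\int_Sh(p,p^*)^\beta\,d\nu\lesssim\delta\,\nu(S)$. By Markov's inequality, at least half of $\nu(S)$ then lies in $B_0=B(K_2/z)$, for a constant $K_2$.

\emph{The case $p^*<1$.} Take $S=B(n^{-1/2})$ and $N_0=N_1=2$. Then $\nu(S)\asymp n^{-\alpha/2}$ and $R\le4$. By \eqref{eq:angle} and \eqref{eq:shell}, some $n\asymp z^2$ makes the risk at most $\delta$. Boundedly many cells of each level $j\le J$ meet $S$, and they have $w_I\lesssim2^{(2-\alpha)j}$. We have $H\le\sum_Iw_I\ln(e+W/w_I)$, and each term is increasing in both $w_I$ and $W$. So $H$ is $O(z^{2-\alpha})$, $O(\ln z\ln\ln z)$ or $O(1)$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. This proves the upper bounds.

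Now take any design with risk at most $\delta$. By concavity, $\rho\asymp\rho(p^*)$ on a fixed small neighborhood of $p^*$. Hence $\nu(S)\lesssim\rho(p^*)z^{-\alpha}$, and the price is $\gtrsim z^\alpha$. Suppose $n\le z^2$. Since $S$ meets $B_0$, we have $nD(S\|q)\lesssim1$ on a ball about $p^*$ of radius $\asymp n^{-1/2}$. The risk constraint gives
\[\rho(p^*)\,n^{-(\alpha+\beta)/2}\lesssim\delta\,\nu(S)\lesssim\rho(p^*)\,z^{-\alpha-\beta}.\]
Thus $n\gtrsim z^2$ in every case. For small $\delta$ the level-$J$ cells meeting $B_0$ are inner, so $H\ge n\nu(S)/2$ and the price is also $\gtrsim z^2$.

Suppose further that $\alpha=2$. Consider the levels $j_0\le j\le\log_2z-j_0$, where $j_0$ is a large constant. At each of them at most two cells meet $B_0$. One of these is a cell $I\in\mathcal T$ with $s_I\ge1/4$ and $B(2^{-j})\subseteq I^+\subseteq B(5\cdot2^{-j})$. It has $w_I\asymp\rho(p^*)$. Hence $W\gtrsim\rho(p^*)\ln z$ and $m_I\gtrsim4^j\ln\ln z$. A sum of distinct powers of $4$ is comparable to its largest term, so
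\[H\gtrsim\ln\ln z\sum_j4^j\nu\big(B(2^{-j})\big)\gtrsim\rho(p^*)\ln z\,\ln\ln z.\]
Dividing by $\nu(S)$ gives the remaining lower bound.

\emph{The case $p^*=1$.} Here $h(p,1)^2\asymp1-p$. Let $F(N)=\int\min\{N,1/(1-p)\}\,d\mu$. For $N\ge2$ this has order $N^{1-\alpha/2}$, $\ln N$ or $1$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. We must show that $\Phi(\delta)\asymp z^\alpha F(z^2)$.

Take $S=[1-1/n,1]$, $N_0=2$ and $N_1=\infty$. No inner cell of level at most $J$ meets $S$, so $H=0$. Also $R\le2+F(n)$ and $\nu(S)\asymp n^{-\alpha/2}$. By \eqref{eq:shell}, some $n\asymp z^2$ makes the risk at most $\delta$, which proves the upper bound.

Conversely, any design with risk at most $\delta$ has $\nu(S)\le2\nu(B_0)\lesssim z^{-\alpha}\min\{1,N_1/z^2\}$. If $N_1$ is finite, then
\[R\ge F(N_1)\ge F(z^2)\min\{1,N_1/z^2\},\]
as required. If $N_1=\infty$, then $R\ge F(n)$, and it suffices to show $n\gtrsim z^2$. This is immediate unless $B_0\subseteq[1-1/n,1]$. In that case $S$ contains this interval, on which $\rho\ge3/4$. The risk constraint then gives $n^{-(\alpha+\beta)/2}\lesssim z^{-\alpha-\beta}$.

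\emph{Fixed panels.} Place the approval threshold at $h$-distance $2n^{-1/2}$ below $p^*$. By \eqref{eq:chernoff}, \eqref{eq:angle} and \eqref{eq:shell}, we have $a\gtrsim n^{-\alpha/2}$ and the failure rate is $\lesssim n^{-\beta/2}$. Taking $n\asymp z^2$ gives cost $\lesssim z^{\alpha+2}$.

Conversely, take any panel with failure rate at most $\delta$. At least half of its accepted mass lies in $B_0$, and $f$ is nondecreasing, so $a\lesssim f(p^*)z^{-\alpha}$. Put $m=n/f(p^*)\ge1$. By \eqref{eq:kl}, $f(q)\ge f(p^*)e^{-1-mD(p^*\|q)}$, which is $\gtrsim f(p^*)$ on a ball about $p^*$ of radius $\asymp m^{-1/2}$. Therefore
\[f(p^*)\,m^{-(\alpha+\beta)/2}\lesssim\delta a\lesssim f(p^*)\,z^{-\alpha-\beta}.\]
So $m\gtrsim z^2$, and the cost is at least $cn/a\gtrsim mz^\alpha\gtrsim z^{\alpha+2}$.
\end{proof}

\end{document}
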